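# EXACT UNIFORM RATE OF THE KERNEL REGRESSION ESTIMATE UNDER ARBITRARY STRONG MIXING AND AN UNCONDITIONAL MOMENT BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel estimate of $E(G(Z,\theta)\mid X=x)$ from a stationary sample whose α-mixing coefficients are bounded by an arbitrary sequence. We assume an unconditional moment of finite order $p>1$, polynomial $L^p$ bracketing numbers in θ, and a Hölder kernel with compact support. The stochastic error is bounded in probability at all points, parameters and bandwidths at once, at the order of the worst-case error for a single point, parameter and bandwidth. When the regression function and the design density are Hölder smooth and the density is bounded away from zero, this gives the minimax rate up to a constant for every mixing sequence. At any fixed confidence level, that rate is attained without knowing the order of smoothness.

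2020 Mathematics Subject Classification: Primary 62G08, Secondary 62G20.

Keywords and phrases: kernel estimate, α-mixing, uniform in bandwidth, heavy tails, minimax rate.

## 1. Introduction

Many nonparametric and semiparametric procedures begin by estimating

$$m(x,\theta)=E(G(Z,\theta)\mid X=x),\qquad x\in\mathbf X,\ \theta\in\Theta, \tag{1}$$

where $Z=(Y,X)$, the function $G$ is known, and $\mathbf X\subset R^s$ is compact. In applications both θ and the bandwidth $h$ are chosen from the data, so an error bound should be uniform in $x$, θ and $h$.

Han, Zhang, Feng and Zhang [10] consider model (1) with smoothness $J$, a moment of order $2+\delta$, and mixing coefficients satisfying $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$. For one θ and a non-random bandwidth they obtain the rate

$$h^J+n^{-1/2}h^{-s} \tag{2}$$

uniformly in $x$. The Fourier argument behind (2) goes back to Bierens [4]; see also Andrews [1]. Hansen [11] and, with a parameter, Kristensen [13] obtain the smaller stochastic term $(\log n/(nh^s))^{1/2}$. They need bounded conditional moments, conditions on joint densities, and a mixing rate that depends on the dimension. Uniformity in $h$ is treated by Einmahl and Mason [8] for independent data. Escanciano [9] treats it for polynomially β-mixing data with a bounded conditional second moment.

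In this paper we keep the setting of [10], with an unconditional moment and no joint densities, and find the exact worst-case rate. The mixing may be arbitrarily slow and the variance may be infinite. For Hölder kernels and families $G(\cdot,\theta)$ with polynomial bracketing numbers, uniformity in $(x,\theta,h)$ costs only a constant factor. For example, with $p>2$ moments and $\alpha(k)=O(k^{-a})$, $a>p/(p-2)$, the rate (2) becomes

$$h^J+n^{-1/2}h^{-s\left(\frac12+\frac1p+\frac1{2a}\right)},$$

and in the worst case no estimator improves on the minimum of this expression over $h$.

## 2. Estimation and Main Result

Given $Z_1,\dots,Z_n$ and $h>0$, put

$$\hat g_h(x,\theta)=\frac1{nh^s}\sum_{t=1}^nG(Z_t,\theta)K\Big(\frac{X_t-x}h\Big),\qquad \hat f_h(x)=\frac1{nh^s}\sum_{t=1}^nK\Big(\frac{X_t-x}h\Big).$$

These estimate $g=mf$ and the density $f$ of $X$. Let $\hat m_h=\hat g_h/\hat f_h$, with $\hat m_h=0$ where $\hat f_h=0$.

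We write $|x|$ for the maximum norm on $R^s$, $\|\cdot\|$ for the supremum over $\mathbf X\times\Theta$, and $\|\phi\|_p=(E|\phi(Z)|^p)^{1/p}$. An *ε-bracket* is the set of functions lying pointwise between measurable functions $L\le U$ with $\|U-L\|_p\le\varepsilon$. The Hölder norm of order $J$ is the least common bound for the derivatives of order at most $\lceil J\rceil-1$ and for the Hölder constants, with exponent $J-\lceil J\rceil+1$, of the derivatives of that top order.

**Conditions:**

**C1.** $\{Z_t\}_{t\in\mathbb Z}$ is strictly stationary, and $1=\alpha_0\ge\alpha_1\ge\dots\ge0$ are numbers such that $|P(A\cap B)-P(A)P(B)|\le\alpha_k$ for all $A\in\sigma(Z_t,t\le0)$ and $B\in\sigma(Z_t,t\ge k)$.

**C2.** For some $1<p<\infty$ and $D\ge1$, we have $|G(z,\theta)|\le F(z)$ with $\|F\|_p\le D$. For $0<\varepsilon\le1/2$, the family $\{G(\cdot,\theta)\}$ is covered by at most $\varepsilon^{-D}$ ε-brackets.

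**C3.** $X$ has a density $f$ with $f\ge c_1>0$ on $\mathbf X$. For some $J\in(0,J_0]$ and $c_2\ge1$, the functions $f$ and $m(\cdot,\theta)$, $\theta\in\Theta$, have Hölder norm of order $J$ at most $c_2$ on every cube $x+[-1,1]^s$, $x\in\mathbf X$.

**C4.** $K$ vanishes outside $[-1,1]^s$ and is Hölder continuous on this cube with some exponent $\beta>0$. Also $\int K=1$, and the moments of $K$ of orders strictly between $0$ and $J_0$ vanish.

The rate is defined through

$$q_n=\min\{q\ge1:\alpha_q\le q/n\},\qquad u_n=q_n/n,\qquad \ell_n(u)=\#\{0\le k<q_n:\alpha_k>u\}.$$

For $v\ge0$ and $h>0$ put

$$\omega_n(v)=\begin{cases}u_n^{1-1/p},&1<p\le2,\\[4pt] \displaystyle n^{-1/2}\Big(\int_0^{\max(v,u_n)}\ell_n(u)^{\frac p{p-2}}\,du\Big)^{\frac12-\frac1p},&p>2,\end{cases}\qquad \rho_n(h)=\frac{\omega_n(h^s)}{h^s}. \tag{3}$$

The function $\ell_n$ is nonincreasing, and by the minimality of $q_n$ it equals $q_n$ on $(0,u_n/2)$. Hence

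$$u_n^{1-1/p}/\sqrt2\le\omega_n(v)\le\omega_n(cv)\le\sqrt c\,\omega_n(v)\qquad(c\ge1). \tag{4}$$

Thus $\rho_n$ is continuous and decreasing, and $\rho_n(1)\le1$. Let $h_n^*\in(0,1]$ be the solution of $h^J=\rho_n(h)$, and set

$$r_n=(h_n^*)^J.$$

We have $r_n\to0$ whenever $\alpha_k\to0$. By (4),

$$\rho_n(h)\le1\quad\text{implies}\quad h^s\ge u_n/\sqrt2. \tag{5}$$

Unless stated otherwise, constants depend only on $s,p,D,J_0,c_1,c_2$ and $K$. They never depend on $n$ or on the sequence $(\alpha_k)$. A statement holds "with probability at least π" if it holds on a measurable event of at least that probability. Finally, let

$$\nu_n(\phi)=\frac1n\sum_{t=1}^n\phi(Z_t)-E\phi(Z),\qquad v(\phi)=P(\phi(Z)\ne0).$$

**Lemma 1.** *Under* C1–C4, $\|E\hat g_h-g\|\le C_bh^J$ *for all* $h\in(0,1]$, *where* $C_b$ *depends only on* $s,J_0,c_2,K$.

**Lemma 2.** *Assume* C1, *and let* $1<p<\infty$. *Let* Φ *consist of at most* $M$ *functions, each satisfying* $\|\phi\|_p\le1$ *and* $|\phi|\le u_n^{-1/p}$. *For every integer* $k\ge1$ *and every* $\lambda>0$,

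$$P\Big(\max_{\phi\in\Phi}\frac{|\nu_n(\phi)|}{\omega_n(v(\phi))}>\lambda\Big)\le\frac{624\,k2^kM^{1/k}}\lambda .$$

**Lemma 3.** *Assume* C1, *and let* $\mathcal F$ *be a family of measurable functions with the envelope and bracketing properties in* C2. *For every* $n\ge1$ *and* $\lambda\ge1$, *with probability at least* $1-1/\lambda$,

$$|\nu_n(\phi)|\le C\lambda\,\omega_n(v(\phi))\qquad\text{for all }\phi\in\mathcal F .$$

**Theorem 1.** *Assume* C1, C2 *and* C4. *For every* $n\ge1$ *and* $\lambda\ge1$, *with probability at least* $1-1/\lambda$,

$$|\hat g_h(x,\theta)-E\hat g_h(x,\theta)|\le C\lambda h^{-s}\,\omega_n\big(P(|X-x|\le h)\big) \tag{6}$$

*for all* $x\in R^s$, *all* $\theta\in\Theta$ *and all* $h>0$.

Let $\tilde m_h$ be $\hat m_h$ truncated to $[-c_2,c_2]$.

**Theorem 2.** *Assume* C1–C4. *There are constants* $C_0,C_1\ge1$, *with* $C_0$ *independent of* $p$ *and* $D$, *such that for every* $n\ge1$ *and* $\lambda\ge1$, *with probability at least* $1-1/\lambda$,

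$$\|\tilde m_h-m\|\le C_0\{h^J+C_1\lambda\rho_n(h)\}\qquad\text{for all }h\in(0,1]. \tag{7}$$

*On the same event,* $\hat m_h$ *satisfies* (7) *at every* $h$ *for which the right side is at most* $1$.

At $h=h_n^*$ the bound (7) is of order $\lambda r_n$. The next result shows that the orders $\rho_n(h)$ and $r_n$ cannot be improved, even at one point and for one θ.

**Theorem 3.** *Assume* C4. *Let* $G(z,\theta)=y$ *and* $x_0\in\mathbf X$. *Let* $f$ *be the uniform density, with value* $f_0$, *on a closed cube containing* $\mathbf X+[-1,1]^s$. *There is* $c=c(s,J_0,K,f_0)>0$ *with the following property. Take any* $p\in(1,\infty)$, *any sequence* $(\alpha_k)$ *as in* C1, *any* $n$, *and any* $h\in(0,1]$ *with* $\rho_n(h)\le1$. *Then there are two laws* $P_0,P_1$ *satisfying* C1, *with design density* $f$ *and* $E|Y|^p\le1$, *such that:*

*(a) At some non-random point* $x$, *under one of the two laws,* $|\hat g_h(x)-E\hat g_h(x)|\ge c\rho_n(h)$ *with probability at least* $3/8$.

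*(b) If* $J\in(0,J_0]$ *and* $h=h_n^*$, *both laws satisfy* C3 *with* $c_1=f_0$ *and* $c_2=1$. *With* $m_i$ *the regression function under* $P_i$, *every estimator* $T=T(Z_1,\dots,Z_n)$ *satisfies*

$$\max_{i=0,1}P_i\big(|T-m_i(x_0)|\ge c\,r_n\big)\ge3/8 .$$

Since (7) holds for all bandwidths at once, the bandwidth can be selected from the data without loss of rate. Let $\mathcal H=\{2^{-i}:0\le i\le n\}$.

**Theorem 4.** *Assume* C1–C4, *and let* $\lambda\ge1$.

*(a) Let* $\hat h$ *be the largest* $h\in\mathcal H$ *such that* $\|\tilde m_h-\tilde m_{h'}\|\le4C_0C_1\lambda\rho_n(h')$ *for all* $h'\in\mathcal H$ *with* $h'\le h$. *This rule does not involve* $J$. *With probability at least* $1-1/\lambda$, *we have* $\|\tilde m_{\hat h}-m\|\le C\lambda r_n$.

*(b) Let* $\check h$ *be the smallest* $h\in\mathcal H$ *such that* $\|\tilde m_{h'}-\tilde m_{2h'}\|\le4C_0(2h')^J$ *for all* $h'\in\mathcal H$ *with* $h\le h'<1$. *This rule does not involve* $p$, $D$, $(\alpha_k)$ *or* λ. *With probability at least* $1-1/\lambda$, *we have* $\|\tilde m_{\check h}-m\|\le C\lambda r_n$, *where* $C$ *may also depend on* $J$.

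**Corollary 1.** *Assume* C1–C4.

*(a) Let* $p=2+\delta>2$, $\sum_k\alpha_k^{\delta/(2+\delta)}<\infty$, $h_n\to0$ *and* $nh_n^{2s}\to\infty$. *Then*

$$\sup_{x\in\mathbf X,\ \theta\in\Theta}|\hat m_{h_n}(x,\theta)-m(x,\theta)|=O_p(h_n^J)+o_p(n^{-1/2}h_n^{-s}).$$

*(b) Let* $\alpha_k=\min(1,Ak^{-a})$ *with* $A,a>0$. *For* $n\ge2$ *and* $h\le1$ *with* $\rho_n(h)\le1$, *the orders are as follows, with constants depending also on* $A,a,J$.

| Case | $\rho_n(h)$ | $r_n$ |
|---|---|---|
| $p>2,\ a>\frac p{p-2}$ | $n^{-1/2}h^{-s(\frac12+\frac1p+\frac1{2a})}$ | $n^{-J/(2J+s+2s/p+s/a)}$ |
| $p>2,\ a=\frac p{p-2}$ | $n^{-1/2}h^{-s}\log^{\frac12-\frac1p}(eh^s/u_n)$ | $(n^{-1}\log^{1-2/p}n)^{J/(2J+2s)}$ |
| otherwise | $n^{-\frac{a(p-1)}{(a+1)p}}h^{-s}$ | $n^{-\frac{a(p-1)}{(a+1)p}\cdot\frac J{J+s}}$ |

**Remark 1.** For a single θ, C2 is only a moment condition. For bounded $\Theta\subset R^d$, its bracketing part holds if

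$$E\sup_{|\theta'-\theta|\le\varepsilon}|G(Z,\theta')-G(Z,\theta)|^p\le C\varepsilon^c$$

for some $c>0$ and all θ and ε. So $G$ may be discontinuous in θ, and $d$ affects only the constants.

The proof in [10] inverts the Fourier transform of $K$ and so needs this transform to be integrable. Condition C4 asks for Hölder continuity instead. Condition C3 is imposed on a neighbourhood of $\mathbf X$ to exclude boundary bias; a smaller neighbourhood reduces to this one by rescaling. Theorem 1 needs no density.

**Remark 2.** The best rate that (2) can give is $n^{-J/(2J+2s)}$, and the first row of the table improves it by a power of $n$. The faster rates of [11, 13] concern a smaller model. By Theorem 3 they are not attainable under C1–C4, even for independent data. The laws in Theorem 3 also have β-mixing coefficients at most $\alpha_k$, so assuming β-mixing does not improve the minimax rate.

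**Remark 3.** The bracketing results for polynomial α-mixing in [2, 3] tie the mixing rate to the size of the family, and the bracketing theorem of [5] assumes geometric mixing. Neither gives Lemma 3.

Our proofs use several known tools. Lemma 2 combines the doubling argument of Hoffmann-Jørgensen [12] with a Hilbert space covariance inequality of the kind given by Dehling and Philipp [6]. The use of quantile functions and of the inverse mixing rate comes from [7, 18]. The chaining with adaptive truncation is Ossiander's [17]. Theorem 3 uses Le Cam's two-point method [19], and the rules in Theorem 4 are versions of Lepski's method [15].

Uniformity in $h$ comes from two choices in the chaining. We approximate a function by the point of its bracket nearest to zero, and we normalize each link by its own support. No union bound over bandwidths is then needed.

## 3. Proof

We use three covariance bounds. Let $V,V'$ be measurable with respect to two σ-fields whose α-mixing coefficient is at most α. Let $Q_V(u)=\inf\{t\ge0:P(|V|>t)\le u\}$. For real variables, Rio's inequality [18, Theorem 1.1] gives

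$$|\operatorname{Cov}(V,V')|\le4\int_0^\alpha Q_VQ_{V'}\,du,\qquad\text{hence}\qquad|\operatorname{Cov}(V,V')|\le4\alpha\|V\|_\infty\|V'\|_\infty. \tag{8}$$

If $V,V'$ take finitely many values in a Euclidean space and have length at most $\sqrt N$, then

$$|E\langle V,V'\rangle-\langle EV,EV'\rangle|\le8\alpha N. \tag{9}$$

Indeed, let $c_{ab}=P(V=a,V'=b)-P(V=a)P(V'=b)$. By (8), $|\sum c_{ab}e_ae'_b|\le4\alpha$ for all signs $e_a,e'_b$. Grothendieck's inequality states that replacing the products of signs by inner products of vectors in the unit ball multiplies such a bound by at most a universal constant. This constant is less than 2 by [14], which gives (9).

**Proof of Lemma 1.** We have $E\hat g_h(x,\theta)=\int K(w)g(x+hw,\theta)\,dw$. By C3 and the product rule, $g(\cdot,\theta)$ has Hölder norm of order $J$ at most $C(s,J_0)c_2^2$ on $x+[-1,1]^s$. Expand it at $x$ to order $\lceil J\rceil-1$. The nonconstant terms integrate to zero by C4, and the remainder is bounded by a constant times $h^J$. ∎

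**Proof of Lemma 2.** Put $\bar\phi=\phi/(n\omega_n(v(\phi)))$ and $Q=Q_{\bar\phi(Z)}$. Then

$$|\bar\phi|\le\frac{\sqrt2}{q_n},\qquad\int_0^1\ell_nQ^2\,du\le\frac1n. \tag{10}$$

The first bound follows from (4). For $p>2$, the second is Hölder's inequality with exponents $p/(p-2)$ and $p/2$, because $Q$ vanishes beyond $v(\phi)$. For $p\le2$, it follows from $\ell_n\le nu_n$ and $E\phi^2\le u_n^{1-2/p}$.

For an interval $I$, let $S_I(\phi)=\sum_{t\in I}(\bar\phi(Z_t)-E\bar\phi(Z))$. Let $T_I(\phi)$ be the maximum of $|S_{I'}(\phi)|$ over intervals $I'\subset I\cap[1,n]$, the empty interval included. Write $T=T_{[1,n]}$. It suffices to bound $\max_\phi T(\phi)$.

*Step 1: $ET(\phi)\le40$.* In this step $q=q_n$. For $1\le j\le n/q$ let $W_j=S_{((j-1)q,jq]}(\phi)$. Let $E_j$ denote conditional expectation given $(Z_t)_{t\le jq}$. By (8) and (10),

$$EW_j^2\le8q\sum_{0\le i<q}\int_0^{\alpha_i}Q^2\,du=8q\int_0^1\ell_nQ^2\,du\le\frac{8q}n .$$

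Write

$$W_j=(W_j-E_{j-1}W_j)+(E_{j-1}W_j-E_{j-2}W_j)+E_{j-2}W_j .$$

Each of the first two terms forms a martingale difference sequence with total variance at most 8. By Doob's inequality, each contributes at most $2\sqrt8$ to the expected maximal partial sum.

Applying (8) to the sign of $E_{j-2}W_j$ gives $E|E_{j-2}W_j|\le4\sqrt2\,\alpha_q$. These terms sum to at most $4\sqrt2$, since $\alpha_q\le q/n$. An incomplete block contributes at most $2\sqrt2$. Therefore

$$ET(\phi)\le2E\max_{i\le n}|S_{[1,i]}(\phi)|\le28\sqrt2\le40 .$$

*Step 2: doubling the level.* Fix $z\ge1$, and now let $q=\lceil zq_n\rceil\le2zq_n$. Then $n\alpha_q/q\le1/z$. By (10), $|S_I|\le12z$ whenever $I$ has at most $2q$ points. Define

$$t_0=z,\qquad t_{j+1}=2t_j+12z,\qquad A_j=\{\phi\in\Phi:T(\phi)>t_j\}.$$

We claim that for every $N>0$,

$$E\big[\#A_{j+1}\,1\{\#A_j\le N\}\big]\le48N/z. \tag{11}$$

For integers $1\le i<n/q$ consider the random sets

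$$A_i^-=\{\phi:T_{[1,(i-1)q]}(\phi)\le t_j<T_{[1,iq]}(\phi)\},\qquad A_i^+=\{\phi:T_{((i+1)q,n]}(\phi)>t_j\}.$$

They are subsets of $A_j$, and the $A_i^-$ are disjoint.

Let $\phi\in A_{j+1}$. Choose $I\subset[1,n]$ with $|S_I(\phi)|>t_{j+1}$, and let $i$ be the least integer with $T_{[1,iq]}(\phi)>t_j$. The part of $I$ up to $(i-1)q$ contributes at most $t_j$. The part in $((i-1)q,(i+1)q]$ contributes at most $12z$. So the rest contributes more than $t_j$, which shows that $(i+1)q<n$ and $\phi\in A_i^-\cap A_i^+$.

Define random vectors in $R^\Phi$ by

$$V_i=1_{A_i^-}\cdot1\{\#(A_1^-\cup\dots\cup A_i^-)\le N\},\qquad V_i'=1_{A_i^+}\cdot1\{\#A_i^+\le N\}.$$

By the preceding paragraph,

$$\#A_{j+1}\,1\{\#A_j\le N\}\le\sum_i\langle V_i,V_i'\rangle .$$

Both vectors have length at most $\sqrt N$. The first depends on times up to $iq$, and the second on times after $(i+1)q$. Hence (9) gives

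$$\sum_iE\langle V_i,V_i'\rangle\le\sum_i\langle EV_i,EV_i'\rangle+8N/z .$$

By Step 1 and Markov's inequality, each coordinate of $EV_i'$ is at most $40/z$. The coordinates of all the $V_i$ together sum to at most $N$, by disjointness. So the sum on the right is at most $40N/z$, and (11) follows.

*Step 3: iteration.* Let $N_j=M^{1-j/k}$, so that $\#A_0\le N_0$ and $N_k=1$. If $A_k\ne\emptyset$, there is a least $j\in\{0,\dots,k-1\}$ with $\#A_{j+1}\ge N_{j+1}$. For this $j$ we have $\#A_j\le N_j$. By (11) and Markov's inequality,

$$P(A_k\ne\emptyset)\le48kM^{1/k}/z .$$

Since $t_k\le13\cdot2^kz$, the choice $z=\lambda/(13\cdot2^k)$ proves the lemma when this $z$ is at least 1. Otherwise the stated bound exceeds 1. ∎

**Proof of Lemma 3.** Dividing by $4D$, we may assume $\|F\|_p\le1/4$. Put $\varepsilon_j=2^{-2^j}$ for $j\ge0$, so that $\varepsilon_{j+1}=\varepsilon_j^2$. For each $j\ge1$ fix a cover by at most $\varepsilon_j^{-D}$ $\varepsilon_j$-brackets. At level 0 use the single bracket $[-F,F]$.

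For $\phi\in\mathcal F$ choose at each level a bracket containing φ. Let $[L_j,U_j]$ be the intersection of those chosen at levels $0,\dots,j$, and let $\Delta_j=U_j-L_j$. Then $\Delta_{j+1}\le\Delta_j$ and $\|\Delta_j\|_p\le\varepsilon_j$.

Let $\phi_j(z)$ be the point of $[L_j(z),U_j(z)]$ nearest to zero. Then $\phi_0=0$, and **$\phi_j$ vanishes wherever φ does**. Put

$$B_j=\{\Delta_i\le\varepsilon_iu_n^{-1/p}\text{ for all }i\le j\},\qquad\xi_j=(\phi_{j+1}-\phi_j)1_{B_j},\qquad\delta_j=\Delta_{j+1}1_{B_j\setminus B_{j+1}} .$$

Telescoping the functions $(\phi-\phi_j)1_{B_j}$ gives, for every $R$,

$$\phi=\phi1_{B_0^c}+\sum_{j<R}\big\{\xi_j+(\phi-\phi_{j+1})1_{B_j\setminus B_{j+1}}\big\}+(\phi-\phi_R)1_{B_R}.$$

The last term is at most $\varepsilon_Ru_n^{-1/p}$ in absolute value, which tends to zero as $R\to\infty$. The second term in braces is dominated by $\delta_j$. The first term is dominated by $F_0=F1_{B_0^c}$, which does not depend on φ. Hence

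$$|\nu_n(\phi)|\le\frac1n\sum_{t=1}^nF_0(Z_t)+EF_0+\sum_{j\ge0}\big\{|\nu_n(\xi_j)|+|\nu_n(\delta_j)|+2E\delta_j\big\}. \tag{12}$$

Markov's inequality gives $P(\Delta_i>\varepsilon_iu_n^{-1/p})\le u_n$. Together with Hölder's inequality and the support property of $\phi_j$, this yields

$$v(\xi_j)\le v(\phi),\qquad v(\delta_j)\le u_n,\qquad E\delta_j\le\varepsilon_{j+1}u_n^{1-1/p},\qquad EF_0\le u_n^{1-1/p}. \tag{13}$$

Since $\omega_n$ is constant on $[0,u_n]$, both $\omega_n(v(\xi_j))$ and $\omega_n(v(\delta_j))$ are at most $\omega_n(v(\phi))$.

Both $|\xi_j|$ and $\delta_j$ are at most $\Delta_j1_{B_j}$. So $\xi_j/\varepsilon_j$ and $\delta_j/\varepsilon_j$ satisfy the hypotheses of Lemma 2. They are determined by the brackets of levels up to $j+1$. As φ varies, their number is therefore at most

$$2\prod_{i=1}^{j+1}\varepsilon_i^{-D}\le2\varepsilon_j^{-4D}.$$

Apply Lemma 2 with $k=\lceil16D\rceil$ and with $\lambda\varepsilon_j^{-1/2}$ in place of λ. Outside an event of probability at most $C\varepsilon_j^{1/4}/\lambda$,

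$$|\nu_n(\xi_j)|+|\nu_n(\delta_j)|\le2\lambda\varepsilon_j^{1/2}\omega_n(v(\phi))\qquad\text{for all }\phi\in\mathcal F .$$

Also, $n^{-1}\sum_tF_0(Z_t)\le\lambda u_n^{1-1/p}$ outside an event of probability at most $1/\lambda$.

The exceptional probabilities sum to at most $C/\lambda$. Off these events, (12), (13) and (4) give $|\nu_n(\phi)|\le C\lambda\omega_n(v(\phi))$ for all φ. Replacing λ by a constant multiple finishes the proof. ∎

**Proof of Theorem 1.** The function $G(Z,\theta)K((X-x)/h)$ vanishes unless $|X-x|\le h$, and it has envelope $\|K\|_\infty F$. By Lemma 3, it suffices to show that these functions, indexed by all $(\theta,x,h)$, have polynomial bracketing numbers.

Let $\mu(A)=E[F(Z)^p1\{X\in A\}]$, a measure of mass at most $D^p$. Fix an integer $R\ge1$. On the $i$-th axis choose a set $\mathcal T_i$ of at most $R^2$ quantiles of the $i$-th marginal of μ, so that each component of the complement of $\mathcal T_i$ has marginal mass at most $D^pR^{-2}$. Call these components *gaps*.

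Call the numbers $x_i+jh/R$, for integers $|j|\le R$, the *knots* of $(x,h)$ on the $i$-th axis. The *pattern* of $(x,h)$ is the list of signs in $\{-,0,+\}$ of

$$t-x_i-jh/R,\qquad1\le i\le s,\quad t\in\mathcal T_i,\quad|j|\le R .$$

An arrangement of $N$ hyperplanes in dimension $s+1$ has $O(N^{s+1})$ faces [16, Section 6.1]. So there are at most $CR^{3(s+1)}$ patterns.

A pattern determines, for each knot, the gap or the point of $\mathcal T_i$ where it lies. Let $\mathcal B$ be the set of points having some coordinate in a gap that contains a knot of that axis. It depends only on the pattern, and

$$\mu(\mathcal B)\le s(2R+1)D^pR^{-2}.$$

If $X\notin\mathcal B$, the pattern determines the position of each coordinate of $X$ relative to every knot. Suppose that $(x,h)$ and $(x',h')$ have the same pattern and that $X\notin\mathcal B$. Then $(X-x)/h$ and $(X-x')/h'$ either both lie outside $[-1,1]^s$, or both lie in it at distance at most $1/R$.

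Suppose further that $G(\cdot,\theta)$ and $G(\cdot,\theta')$ lie in the same ε-bracket $[L,U]$. Then

$$\Big|G(Z,\theta)K\Big(\frac{X-x}h\Big)-G(Z,\theta')K\Big(\frac{X-x'}{h'}\Big)\Big|\le\Gamma:=C\big\{U-L+FR^{-\beta}+F1_{\mathcal B}(X)\big\},$$

and $\|\Gamma\|_p\le C(\varepsilon+R^{-\beta}+R^{-1/p})$.

Take $R=\lceil\varepsilon^{-\max(p,1/\beta)}\rceil$. For each pair consisting of a bracket and a pattern, choose one representative φ and use the bracket $[\phi-\Gamma,\phi+\Gamma]$. This covers the family by at most $C\varepsilon^{-C}$ brackets of width $C\varepsilon$. So Lemma 3 applies with a larger constant $D$. ∎

**Proof of Theorem 2.** For $x\in\mathbf X$ and $h\le1$ we have $P(|X-x|\le h)\le2^sc_2h^s$. By (4), the right side of (6) is then at most $C\lambda\rho_n(h)$. Apply Theorem 1, with $2\lambda$, and Lemma 1 to $G$ and to the constant function 1. We may assume $C_b\ge1$. With probability at least $1-1/\lambda$, for all $h\le1$,

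$$\max(\|\hat g_h-g\|,\|\hat f_h-f\|)\le\eta_h:=C_b\{h^J+C_1\lambda\rho_n(h)\}.$$

If $\eta_h\le c_1/2$, then $\hat f_h\ge c_1/2$ on $\mathbf X$, and

$$|\tilde m_h-m|\le|\hat m_h-m|=\frac{|\hat g_h-g-m(\hat f_h-f)|}{\hat f_h}\le\frac{4c_2\eta_h}{c_1}.$$

If $\eta_h>c_1/2$, then $|\tilde m_h-m|\le2c_2\le4c_2\eta_h/c_1$. This proves (7) with $C_0=4c_2C_b/c_1$. When the right side of (7) is at most 1 we are in the first case, which gives the claim for $\hat m_h$. ∎

**Proof of Theorem 3.** Put $v=h^s$ and $p'=p/(p-1)$. By (5), $u_n/\sqrt2\le v\le1$. Also $f_0\le1/2$, and $\ell_n\ge1$ on $(0,v)$.

*Step 1: an extremal function.* There is $b:(0,v)\to[0,1]$ such that

$$\int_0^v\frac{b^2}{\ell_n}\,du=\frac1{2n},\qquad\frac{\omega_n(v)}2\le\Lambda:=\Big(\int_0^vb^{p'}du\Big)^{1/p'}\le\omega_n(v). \tag{14}$$

For $p\le2$ take the indicator of $(0,u_n/2)$. For $p>2$ put

$$\kappa=\frac p{p-2},\qquad W=\int_0^v\ell_n^\kappa\,du,\qquad b=\frac{\ell_n^{(\kappa+1)/2}}{\sqrt{2nW}} .$$

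Then $b\le1$, because $W\ge q_n^\kappa u_n/2$. Since $p'(\kappa+1)/2=\kappa$, we get $\Lambda=(2n)^{-1/2}W^{1/2-1/p}$. The integral in (3) lies between $W$ and $\sqrt2\,W$, so (14) holds.

In both cases put $H=(b/\Lambda)^{p'-1}$. Then $\int_0^vH^p=1$ and $\int_0^vHb=\Lambda$.

*Step 2: the two processes.* Fix a smooth function ψ supported in $[-1/2,1/2]^s$, with $0\le\psi\le1=\psi(0)$. Choose $\tau=\tau(s,J_0)\in(0,1/2]$ so that $\tau h^J\psi(\cdot/h)$ has Hölder norm of order $J$ at most 1 for all $h\le1$ and $J\le J_0$. Let $I=x_0+[-h/2,h/2]^s$.

Independently at each time $t\in\mathbb Z$, either nothing happens or a mark $(u,X',\sigma)$ is born. Under $P_i$ its law is as follows:

- $u$ has the sub-probability density $f_0/\ell_n(u)$ on $(0,v)$;
- given $u$, the point $X'$ is uniform on $I$;
- given $(u,X')$, the sign $\sigma=\pm1$ has mean $i\,\tau b(u)\psi((X'-x_0)/h)$.

A mark born at time $t$ is alive at times $t,\dots,t+\ell_n(u)-1$. If some mark is alive at time $t$, take the youngest such mark and set $Z_t=(\sigma H(u),X')$. Otherwise set $Z_t=(0,X_t'')$, where the $X_t''$ are i.i.d. and independent of the marks. The process is strictly stationary.

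The expected number of marks alive at a given time is $f_0v\le1/2$. The component $u$ of the mark used at time $t$ has the sub-probability density

$$\pi(u)=\frac{f_0}{\ell_n(u)}\sum_{k=0}^{\ell_n(u)-1}P\big(\text{no mark born in }(t-k,t]\text{ is alive at }t\big).$$

This is the same under both laws, and $f_0/2\le\pi\le f_0$.

Let $\bar\pi=\int_0^v\pi\le f_0v$, and give $X_t''$ the density $(f-\bar\pi v^{-1}1_I)/(1-\bar\pi)$. Then $X_t$ has density $f$, and $E|Y|^p=\int\pi H^p\le1$. Moreover $m_0=0$, and by (14),

$$m_1(x)=\frac{\tau\int\pi Hb}{f_0v}\,\psi\Big(\frac{x-x_0}h\Big)=\gamma\tau\rho_n(h)\,\psi\Big(\frac{x-x_0}h\Big)\quad\text{for some }\gamma\in[1/4,1]. \tag{15}$$

*Step 3: mixing.* Let $k\ge1$. Construct $(Z_t')_{t\ge k}$ by the same rule, ignoring the marks born at times $\le0$. This sequence is independent of $(Z_t)_{t\le0}$. It equals $(Z_t)_{t\ge k}$ unless an ignored mark is alive at time $k$. That event has probability at most

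$$\int_0^v\frac{f_0}{\ell_n}(\ell_n-k)_+\,du\le f_0\alpha_k\le\frac{\alpha_k}2,$$

because $\ell_n(u)>k$ forces $u<\alpha_k$. So the joint law of past and future is within total variation distance $\alpha_k$ of the product of their laws. This proves C1, and also the statement on β-mixing in Remark 2.

*Step 4: testing.* The sample is one fixed function of the $X_t''$ and of the births at no more than $2n$ times. For one time, the chi-square divergence of $P_1$ from $P_0$ is at most

$$f_0\tau^2\int_0^v\frac{b^2}{\ell_n}\,du\le\frac1{16n}.$$

The Kullback–Leibler divergence between the laws of the sample is therefore at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $a_0\ne a_1$, and let $T$ be any statistic. The two events $\{|T-a_i|<|a_1-a_0|/2\}$ are disjoint, so

$$\max_iP_i\big(|T-a_i|\ge|a_1-a_0|/2\big)\ge3/8. \tag{16}$$

For (b), we have $\rho_n(h)=h^J=r_n$. Then C3 follows from (15) and the choice of τ. Apply (16) with $a_i=m_i(x_0)$, for which $a_1-a_0\ge\tau r_n/4$.

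For (a), the function $w_0\mapsto\int K(w)\psi(w+w_0)\,dw$ has integral $\int\psi>0$. Fix $w_0$ at which it is positive, and put $x=x_0+hw_0$. Let $a_i$ be the mean of $T=\hat g_h(x)$ under $P_i$. By (15), $a_1-a_0$ is at least a constant multiple of $\rho_n(h)$, and (16) applies. ∎

**Proof of Theorem 4.** We work on the event (7). By (5), $h_n^*\ge1/(\sqrt2\,n)\ge2^{-n}$.

(a) Let $h_0$ be the largest point of $\mathcal H$ not exceeding $h_n^*$. For $h'\le h_0$ we have $h'^J\le\rho_n(h')$, and so

$$\|\tilde m_{h'}-m\|\le2C_0C_1\lambda\rho_n(h').$$

Since $\rho_n$ decreases, $h_0$ passes the test that defines $\hat h$. Hence $\hat h\ge h_0$. Comparing $\tilde m_{\hat h}$ with $\tilde m_{h_0}$ gives

$$\|\tilde m_{\hat h}-m\|\le6C_0C_1\lambda\rho_n(h_0)\le6\cdot2^sC_0C_1\lambda r_n .$$

(b) If $C_1\lambda r_n>1$, the trivial bound $2c_2$ suffices. Otherwise let $h_1$ be the smallest point of $\mathcal H$ with $h_1^J\ge C_1\lambda r_n$. Then $h_1\ge h_n^*$ and $h_1^J\le2^JC_1\lambda r_n$.

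For $h\in[h_1,1]$ we have $C_1\lambda\rho_n(h)\le h^J$, so $\|\tilde m_h-m\|\le2C_0h^J$. Hence $\check h\le h_1$, and

$$\|\tilde m_{\check h}-m\|\le2C_0h_1^J+4C_0\sum_{h'\in\mathcal H,\ h'<h_1}(2h')^J\le Ch_1^J\le C\lambda r_n .\qquad∎$$

**Proof of Corollary 1.** (a) Let $\kappa=p/(p-2)=(2+\delta)/\delta$ and $\ell(u)=\sum_{k\ge0}1\{u<\alpha_k\}\ge\ell_n(u)$. By Minkowski's inequality,

$$\Big(\int_0^1\ell^\kappa\,du\Big)^{1/\kappa}\le\sum_k\alpha_k^{1/\kappa}<\infty .$$

Since $\max(h_n^s,u_n)\to0$, (3) gives $\rho_n(h_n)=o(n^{-1/2}h_n^{-s})$. Theorem 2 now applies.

(b) Here

$$q_n\asymp n^{1/(a+1)},\qquad u_n\asymp n^{-a/(a+1)},\qquad\ell_n(u)\asymp\max(u,u_n)^{-1/a}\quad(0<u<1).$$

By (5), $v=h^s\ge u_n/\sqrt2$. For $p>2$ and $\kappa=p/(p-2)$, the integral in (3) is of order $v^{1-\kappa/a}$, $\log(ev/u_n)$ or $u_n^{1-\kappa/a}$, according as $a>\kappa$, $a=\kappa$ or $a<\kappa$. For $p\le2$, (3) is explicit. This gives the column for $\rho_n(h)$.

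Solving $h^J=\rho_n(h)$ gives the column for $r_n$. In the case $a=\kappa$ we have $(h_n^*)^s\ge(h_n^*)^{J+s}\ge cn^{-1/2}$ and $a/(a+1)>1/2$, so the logarithm is of order $\log n$. ∎
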